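\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}

\title{Correctors with Logarithmic Memory: Approaching the Min-Entropy Rate of Independent and Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A corrector compresses the raw bits of a true random number generator (TRNG) on a fixed schedule, so that each output bit is almost unbiased given any value of the earlier ones. Fix the min-entropy rate $h\in(0,1)$ of the raw bits. A block corrector with rate $h-\eps$ and output bias $\eps$ must have length $\Omega(1/\eps)$. We show that $O(\log(1/\eps))$ bits of memory suffice for two broad classes of sources.

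For independent, not necessarily identically distributed bits, we determine the least memory at rate $(1-\gamma)h$ up to an additive constant. It is $\log_2(1/(\eps\gamma))$ for small $\eps$ and $4\eps\le\gamma\le1/\log_2(1/\eps)$. A time-varying linear corrector attains this bound, and the converse covers all nonlinear correctors. A shift register with fixed taps reaches rate $h-\eps$ with $O(\log(1/\eps))$ gates in total.

For every $w$, and every $h$ outside a finite set that depends on $w$, a single circuit with $O(\log(1/\eps))$ flip-flops and polylogarithmically many gates has rate $h-\eps$ and bias $\eps$ on all time-homogeneous $w$-state hidden Markov sources whose min-entropy rate from each state is at least $h$. If the source parameters may vary with time, two hidden states already force $\Omega(1/\eps)$ bits of memory.
\end{abstract}

\begin{IEEEkeywords}
Min-entropy, true random number generator, post-processing, correctors, hidden Markov sources.
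\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{hysical} noise sources deliver bits that are biased and often correlated. Standards for true random number generators (TRNGs) \cite{NIST,AIS} measure the quality of these bits by min-entropy, and a design usually has to raise the min-entropy per bit by compressing them. A deterministic circuit that does so at a fixed rate is called a corrector. It uses no seed and no computational assumption, and it is attractive as long as it is much smaller than a cryptographic hash function.

The usual correctors multiply each block of $n$ raw bits by the generator matrix of a binary $[n,k]$-code \cite{Dichtl,Lacharme}. Gruji\'c and Verbauwhede \cite{GV} determined their worst-case performance. If the raw bits are independent and each has min-entropy at least $h$, the smallest possible min-entropy of an output block is
\begin{equation*}
k-\log_2\sum_{i=0}^{n}\mathfrak{A}_i\,(2^{1-h}-1)^i,
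\end{equation*}
where $\mathfrak{A}_i$ counts the codewords of weight $i$. They used this formula to search thousands of codes for the best compromise between output entropy, throughput and chip area. They named nonlinear correctors and wider classes of sources as the next targets.

A search through known codes does not tell us how small a good corrector can be. In this paper, we ask how much memory a corrector of any kind needs in order to deliver nearly all of the input min-entropy, and whether the answer survives when the raw bits are dependent. The question matters because block length is expensive. To come within $\eps$ of the rate $h$ with output bias $\eps$, a block corrector needs length $\Omega(1/\eps)$ (Section~\ref{sec:cost}), and the standard circuits for cyclic codes grow in proportion.

\subsection{Our Contributions}

Throughout, $h\in(0,1)$ is fixed, the output schedule does not depend on the data, and the bias of each output bit is measured given any value of all earlier output bits.

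For independent raw bits, we prove that the least memory of a corrector with bias $\eps$ and rate $(1-\gamma)h$ is
\begin{equation*}
\log_2\frac1\eps+\log_2\frac1\gamma\pm O(1)\ \text{bits},
\end{equation*}
provided that $\eps$ is small and $4\eps\le\gamma\le1/\log_2(1/\eps)$ (Corollary~\ref{cor:law}). In this statement the logic may vary with time, and only the state is counted. The upper bound is a deterministic linear construction, while the lower bound holds for all correctors. Hence nonlinearity saves at most a constant number of bits in this range. We then count all hardware. A shift register with fixed taps, followed by a decimator, attains bias $\eps$ and rate $h-\eps$ with $O(\log(1/\eps))$ gates and flip-flops (Theorem~\ref{thm:register}). This order is optimal, and it is exponentially smaller than the size of the cyclic-code circuits.

Logarithmic memory also suffices for dependent bits. We give a general criterion on the stochastic model (Theorem~\ref{thm:regular}). We verify it for the class of all time-homogeneous hidden Markov sources with $w$ states and min-entropy rate at least $h$ from every state, for all but at most $4^{w^2}$ values of $h$ (Theorem~\ref{thm:hmm}). One circuit of polylogarithmic size serves the whole class. It does not know the transition probabilities, and no mixing or irreducibility is assumed. Time-homogeneity cannot be dropped: time-varying sources with two states require $\Omega(1/\eps)$ bits of memory (Theorem~\ref{thm:varying}).

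\section{Preliminaries}

\subsection{Notations and Definitions}

Logarithms have base 2, and $0<\eps\le1/4$. Implied constants may depend on $h$ and on the source model, but not on $\eps$ or $\gamma$. Raw bits are $X_1,X_2,\dots$, output bits are $Y_1,Y_2,\dots$, and bold letters denote blocks of them. The \emph{bias} of a bit $Y$ is $|\E(-1)^Y|$.

A \emph{corrector with $S$ states} has a fixed initial state $\sigma_0$ and a fixed schedule $0=k_0\le k_1\le\cdots$. At step $t$, it computes the state $\sigma_t$ and the bits $Y_{k_{t-1}+1},\dots,Y_{k_t}$ as an arbitrary function of $(t,\sigma_{t-1},X_t)$. Its \emph{memory} is $\log S$, and its \emph{rate} is $R=\liminf k_t/t$. A corrector is a \emph{circuit} if it is built from flip-flops and gates of bounded fan-in and has no access to $t$. The size of a circuit therefore includes its counters and constants.

An \emph{$\eps$-corrector} for a class of sources is a corrector such that
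\begin{equation*}
\left|\E\left[(-1)^{Y_{j+1}}\mid (Y_1,\dots,Y_j)=y\right]\right|\le\eps
\end{equation*}
for every source in the class, every $j\ge0$ and every $y$ of positive probability. Each output bit then has conditional min-entropy at least $1-\log(1+\eps)$. In particular,
\begin{equation}\label{eq:out}
\Prob[(Y_1,\dots,Y_k)=y]\le2^{-(1-2\eps)k}.
\end{equation}
If the class contains the source of independent bits with $\Prob[X_t=0]=2^{-h}$, then the all-zero input and (\ref{eq:out}) give
\begin{equation}\label{eq:limit}
k_n\le hn/(1-2\eps).
\end{equation}
Thus $h$ is the limiting rate as $\eps\to0$.

\subsection{Source Models}

Let $\mathcal I_h$ be the class of sequences of independent bits, each of min-entropy at least $h$. Equivalently, each bit has bias at most
\begin{equation*}
\delta=2^{1-h}-1\in(0,1).
\end{equation*}

\noindent\textit{Example:} The XOR of $n$ consecutive bits is a corrector with two states and rate $1/n$. Its output bias on $\mathcal I_h$ is at most $\delta^n$.

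A source in $\mathcal I_h$ can be generated as follows. Let $F_1,F_2,\dots$ be independent bits with $\Prob[F_t=1]=1-\delta$. If $F_t=1$, position $t$ is \emph{free}, and $X_t$ is a fresh uniform bit. Otherwise the position is \emph{stuck}, and $X_t$ is drawn independently from the law under which $(-1)^{X_t}$ has $1/\delta$ times its required mean. We will repeatedly use
\begin{equation}\label{eq:theta}
\E\,2^{h-F_t}=1,\qquad \theta:=\E\,2^{(h-F_t)/2},\qquad 2^{-h/2}\le\theta<1.
\end{equation}
The first identity is the definition of $\delta$. The bounds on $\theta$ follow from $2^{-F_t/2}\ge2^{-F_t}$ and from the strict concavity of the square root.

A \emph{hidden Markov source} with $w$ states is given by nonnegative $w\times w$ matrices $A_0,A_1$ whose sum is row-stochastic, and by an arbitrary initial distribution. From state $s$, it emits $b$ and moves to $s'$ with probability $A_b(s,s')$. For a word $x$ of length $|x|=n$, put
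\begin{equation*}
A_x=A_{x_1}\cdots A_{x_n},\qquad P_s(x)=\sum_{s'}A_x(s,s').
\end{equation*}
The class $\mathcal H_{w,h}$ consists of those sources for which
\begin{equation*}
\liminf_{n\to\infty}-\frac1n\log\max_{|x|=n}P_s(x)\ge h\quad\text{for every state }s.
\end{equation*}
Binary Markov chains of order $d$ are hidden Markov sources with $2^d$ states.

\section{Previous Work}

The bound of \cite{GV} sharpens Lacharme's minimum-distance bound \cite{Lacharme}. Skorski et al.\ \cite{Skorski} use the same weight enumerator to estimate statistical distance. For independent bits, linear block correctors are known to approach the rate $h$ as their length grows. Zhou and Bruck \cite{ZB} proved this in statistical distance, and the smoothing results of Pathegama and Barg \cite{PB} give it in min-entropy, for Reed--Muller codes among others.

Zhou and Bruck also treat hidden Markov sources under a bounded-noise condition, at a rate that they note is not optimal. Kamp et al.\ \cite{KRVZ} extract almost all of the min-entropy from small-space sources, which may be time-varying. Their guarantee is in statistical distance for one long block, and the space bound is on the source rather than on the extractor.

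Small memory has been studied for other tasks. Streaming extractors of variable rate exist for identically distributed bits \cite{ZBstream}. Draper and Saad \cite{DS} sample known distributions from fair bits with entropy loss $\eps$ in space $O(\log(1/\eps))$, again at a variable rate, by saving unused randomness between rounds. Dodis et al.\ \cite{DGSX} use Fourier analysis to bound the time that a linear register needs to become uniform when it is fed independent samples. We know of no earlier determination of the memory needed by a fixed-rate corrector near the rate $h$.

Our proofs borrow several classical ideas. The averaging over taps in Theorem~\ref{thm:upper} is that of random coding for time-varying convolutional codes \cite{Viterbi}, where $h$ appears as the cutoff rate. For the harder time-invariant case, see \cite{SF}. Counting collisions on subcubes, as in Theorem~\ref{thm:lower}, is known from lower bounds on undetected error \cite{AG}. We also use the universality of Toeplitz hashing \cite{Krawczyk}, one fixed hash function for a small family of sources \cite{TV,BST}, and universal coding against the envelope of a model \cite{Shtarkov}. The case distinction in Theorem~\ref{thm:hmm} was suggested by the Gibbs property of matrix products \cite{FK}. The substitution argument in Theorem~\ref{thm:varying} is familiar from one-pass compression \cite{Gagie}.

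\section{The Least Memory for Independent Bits}

We begin with a linear construction. It tracks an upper bound on the bias of every parity of its register, and it releases a bit as soon as the bound for that bit is small enough. These bounds do not depend on the data, so they are needed only at design time.

\begin{theorem}\label{thm:upper}
Let $\nu\ge2$ be an integer, and put
\begin{equation*}
\alpha=\frac{2^{1-\nu}}{\delta\eps},\qquad\mu=\frac{2+\alpha}{1-\eps}.
\end{equation*}
There is a time-varying linear $\eps$-corrector for $\mathcal I_h$ with $\nu$ bits of memory and
\begin{equation*}
k_t\ge\frac{ht-\nu-\log(1/\eps)}{\log\mu}\qquad\text{for all }t.
\end{equation*}
In particular, its rate is at least $h/\log\mu$.
\end{theorem}

\begin{proof}
The state is a vector $\sigma\in\F_2^\nu$, initially zero. There are two operations. To \emph{absorb} $X_t$ with a tap vector $g$, we replace $\sigma$ by $\sigma+X_tg$. To \emph{emit}, we output $\sigma[1]$ and replace $\sigma$ by $(\sigma[2],\dots,\sigma[\nu],0)$.

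Let $\chi(v)$ be the expectation of $(-1)^{v\cdot\sigma}$ given the output so far. We maintain numbers $a(v)$ such that $|\chi(v)|\le a(v)$ for every source and every such output. Initially $a(v)=1$ for all $v$. Since $X_t$ is independent of the past, an absorption lets us replace $a(v)$ by $a(v)\delta^{v\cdot g}$, where $v\cdot g\in\{0,1\}$.

We emit only when $a(e_1)\le\eps$, where $e_1=(1,0,\dots,0)$. This makes the machine an $\eps$-corrector. If the emitted bit is $y$, then for $u\in\F_2^{\nu-1}$ and $b\in\F_2$ the new expectation is
\begin{equation*}
\chi'(u,b)=\frac{\chi(0,u)+(-1)^y\chi(1,u)}{1+(-1)^y\chi(e_1)}.
\end{equation*}
Accordingly, we set $a'(0,b)=1$, and $a'(u,b)=(a(0,u)+a(1,u))/(1-\eps)$ for $u\ne0$.

Let $B_i$ be the sum of $a(v)$ over the vectors whose last nonzero coordinate is $i$, so that $B_1=a(e_1)$. An emission gives
\begin{equation}\label{eq:B}
B'_{i-1}=\frac{B_i}{1-\eps}\quad(2\le i\le\nu),\qquad B'_\nu=1+\sum_{i=2}^{\nu}\frac{B_i}{1-\eps}.
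\end{equation}
Define the potential
\begin{equation*}
\Psi=\sum_{i=1}^\nu c_iB_i,\qquad c_i=\frac{1+\alpha(2+\alpha)^{\nu-i}}{1+\alpha}.
\end{equation*}
These weights satisfy $c_\nu=1$ and $c_{i-1}+1=(2+\alpha)c_i$. By (\ref{eq:B}), an emission changes the potential to
\begin{equation}\label{eq:Psi}
\Psi'=\mu(\Psi-c_1B_1)+1.
\end{equation}
Since $\nu\ge2$, we also have
\begin{equation}\label{eq:c1}
\mu c_1\ge\alpha2^\nu\frac{(1+\alpha/2)^\nu}{1+\alpha}\ge\alpha2^\nu=\frac2{\delta\eps}.
\end{equation}

At step $t$, we absorb $X_t$ with the vector $g$ that minimizes the resulting potential. For $v\ne0$, the average of $\delta^{v\cdot g}$ over all $g$ is $(1+\delta)/2=2^{-h}$. The absorption therefore multiplies $\Psi$ by at most $2^{-h}$. We then emit for as long as $B_1\le\eps$. By (\ref{eq:B}), $\nu$ successive emissions would make $B_1\ge1$. So the step terminates, and every step starts and ends with $B_1>\eps$.

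At the first emission of a step we have $B_1>\delta\eps$, and (\ref{eq:Psi}) and (\ref{eq:c1}) give $\Psi'+1\le\mu\Psi$. At each further emission, $\Psi'+1\le\mu\Psi+2\le\mu(\Psi+1)$. Hence $j$ emissions in one step multiply $\Psi$ by at most $\mu^j$. The initial potential is at most $c_12^\nu$, so after $t$ steps
\begin{equation*}
c_1\eps<\Psi\le c_12^\nu\,2^{-ht}\mu^{k_t}.
\end{equation*}
Taking logarithms finishes the proof.
\end{proof}

Each tap vector can be found with one Walsh--Hadamard transform of length $2^\nu$. We next prove the converse. It uses only the bound (\ref{eq:out}) on the total output min-entropy, which is weaker than the conditional guarantee of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$, depending only on $h$, with the following property. If $\eps\le\gamma<1$, then every $\eps$-corrector for $\mathcal I_h$ of rate at least $(1-\gamma)h$, linear or not, has
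\begin{equation*}
S\ge\frac{c\,\eps^{C\gamma}}{\eps\gamma}
\end{equation*}
states.
\end{theorem}

\begin{proof}
\textit{Step 1: Counting outputs.} Let $f$ map the first $n$ raw bits to the first $k_n$ output bits. Take a uniform word $Z\in\{0,1\}^n$, independent of $F=(F_1,\dots,F_n)$. Let $X$ agree with $Z$ at the stuck positions and have fresh uniform bits at the free ones. Given $Z$, the bits of $X$ are independent and have bias $\delta$. Hence (\ref{eq:out}) gives
\begin{equation*}
\Prob[f(X)=f(Z)]\le2^{-(1-2\eps)k_n}.
\end{equation*}
Now condition instead on $F$ and the stuck bits. Then $X$ and $Z$ are independent and uniform on one subcube, so the probability that $f(X)=f(Z)$ is at least the inverse of the number of values of $f$ on that subcube.

For an interval of steps $I=(a,b]$, put $k(I)=k_b-k_a$, $F(I)=\sum_{t\in I}F_t$ and
\begin{equation*}
M_I=2^{k(I)-F(I)}/S.
\end{equation*}
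On the subcube, the bits emitted during $I$ are determined by $\sigma_a$ and the free bits in $I$. They take at most $S2^{F(I)}=2^{k(I)}/M_I$ values. For any family of disjoint intervals in $(0,n]$, the map $f$ thus takes at most $2^{k_n}/\prod_I M_I$ values. Maximizing over such families and using (\ref{eq:limit}), we obtain
\begin{equation}\label{eq:pool}
\E\max\prod_IM_I\le2^{2\eps k_n}\le2^{4\eps n}.
\end{equation}

\textit{Step 2: One window.} Fix an integer $D$ with $\theta^D\le1/10$. Let $T$ be the least multiple of $D$ that is at least $\max\{1/\gamma,C_0\log(1/\eps)\}$, where $C_0=C_0(h)$ is large enough to ensure $T^2\theta^{2T}\le\eps$. In the window $(s,s+3T]$, consider the family $\mathcal A_s$ of intervals
\begin{equation*}
(s+iD,\ s+2T+jD],\qquad0\le i,j<T/D.
\end{equation*}
Their lengths lie between $T$ and $3T$. Put $m_I=2^{k(I)-h|I|}/S$ and $\Sigma_s=\sum_{I\in\mathcal A_s}m_I$. As $M_I=m_I\prod_{t\in I}2^{h-F_t}$, equation (\ref{eq:theta}) yields
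\begin{equation*}
\E M_I=m_I,\qquad\E\sqrt{M_I}=\sqrt{m_I}\,\theta^{|I|},\qquad\E\sqrt{M_IM_J}=\sqrt{m_Im_J}\,\theta^{|I\triangle J|}.
\end{equation*}

Nonnegative numbers satisfy $\max_iz_i\ge\sum_iz_i-\sum_{i<j}\sqrt{z_iz_j}$, because each of them is at most its geometric mean with the largest. We apply this to the number $1$ together with the numbers $M_I$, $I\in\mathcal A_s$, and take expectations. For intervals with indices $(i,j)$ and $(i',j')$, we have $|I\triangle J|=D(|i-i'|+|j-j'|)$. Since $\sqrt{m_Im_J}\le(m_I+m_J)/2$, the pairs of intervals contribute at most
\begin{equation*}
\frac{\Sigma_s}2\left[\left(\frac{1+\theta^D}{1-\theta^D}\right)^2-1\right]\le\frac{\Sigma_s}4.
\end{equation*}
The pairs containing the number $1$ contribute at most $\sum_I(m_I/4+\theta^{2T})\le\Sigma_s/4+\eps$. Therefore
\begin{equation}\label{eq:window}
\E\max\Big\{1,\max_{I\in\mathcal A_s}M_I\Big\}\ge1+\frac{\Sigma_s}2-\eps\ge(1-\eps)\Big(1+\frac{\Sigma_s}2\Big).
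\end{equation}

\textit{Step 3: Averaging over windows.} Let $N$ be large, $n'=3TN$ and $n=n'+3T$. For each residue modulo $3T$, the $N$ windows whose starting points $0\le s<n'$ have that residue are disjoint. Their maxima are independent, so the product of their bounds (\ref{eq:window}) is at most $2^{4\eps n}$ by (\ref{eq:pool}). Taking logarithms and summing over the residues gives
\begin{equation}\label{eq:mean}
\frac1{n'}\sum_{s<n'}\log\Big(1+\frac{\Sigma_s}2\Big)\le12\eps T\frac{N+1}N+2\eps\le15\eps T.
\end{equation}

Let $e_s$ be the mean of $k(I)-h|I|$ over $\mathcal A_s$. By convexity, $\Sigma_s\ge(T/D)^22^{e_s}/S$. For $0\le a<b\le3T$ and large $N$, the assumption on the rate gives
\begin{equation*}
\sum_{s<n'}(k_{s+b}-k_{s+a})=\sum_{u=a}^{b-1}(k_{n'+u}-k_u)\ge(b-a)(k_{n'}-k_{3T})\ge(b-a)(h-\gamma)n'.
\end{equation*}
So the mean of $e_s$ over $s<n'$ is at least $-3\gamma T$. For $A>0$, the function $z\mapsto\log(1+A2^z)$ is convex and increasing. Thus (\ref{eq:mean}) implies
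\begin{equation*}
\frac{T^22^{-3\gamma T}}{2D^2S}\le2^{15\eps T}-1\le15\eps T\,2^{15\gamma T},
\end{equation*}
that is, $S\ge T2^{-18\gamma T}/(30D^2\eps)$. The theorem follows from $1/\gamma\le T\le1/\gamma+C_0\log(1/\eps)+D$.
\end{proof}

\begin{corollary}\label{cor:law}
For $4\eps\le\gamma\le1/\log(1/\eps)$, the least number of states of an $\eps$-corrector for $\mathcal I_h$ of rate at least $(1-\gamma)h$ is $\Theta(1/(\eps\gamma))$. Linear correctors attain this order.
\end{corollary}

\begin{proof}
In this range $\eps^{C\gamma}\ge2^{-C}$, so Theorem~\ref{thm:lower} gives the lower bound. In Theorem~\ref{thm:upper}, take $\nu=\lceil\log(3/(\delta\eps\gamma))\rceil$. Then $\log\mu\le1+\log(1+\gamma/3)+2\eps\le1+\gamma$.
\end{proof}

\section{Correctors with Small Circuits}

The corrector of Theorem~\ref{thm:upper} needs a table of taps, and its analysis relies on independence. We now give circuits that need no such table, first for independent and then for dependent bits.

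\subsection{Light and Heavy Blocks}

Cut the input into blocks $\bX_1,\bX_2,\dots$ of length $L$. For a rate $0<R<1$, block $j$ produces an output block $\bY_j$ of length $\ell_j$, where
\begin{equation}\label{eq:schedule}
\ell_1=0,\qquad\ell_j=\lfloor jRL\rfloor-\lfloor(j-1)RL\rfloor\quad(j\ge2).
\end{equation}
Any $m$ consecutive lengths sum to at most $mRL+1$. For $\eps<h$, we can choose a dyadic $R\in[h-\eps,h-\eps/2]$ with $O(\log(1/\eps))$ binary digits. An accumulator and a counter of total size $O(\log(1/\eps)+\log L)$ then generate the schedule.

In both constructions, every block is classified as \emph{light} or \emph{heavy}. A light block has more entropy than its output requires. Heavy blocks are rare and have no such surplus. The following lemma lets the surplus of one light block pay for the entire run of heavy blocks after it.

\begin{lemma}\label{lem:runs}
Let $(\mathcal G_j)_{j\ge0}$ be a filtration such that $\bY_j$ and the event $E_j$ that block $j$ is heavy are $\mathcal G_j$-measurable. Assume that block $1$ is never heavy. Let $0\le\eta\le1/2$, and suppose that for all $i,m\ge1$ and all output values, almost surely,
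\begin{gather}
\left|2^{\ell_i}\,\Prob[\bY_i=y_i,\ E_i^c\mid\mathcal G_{i-1}]-1\right|\le\eta,\label{eq:light}\\
2^{\ell_i+\dots+\ell_{i+m}}\,\Prob[\bY_i=y_i,\dots,\bY_{i+m}=y_{i+m},\ E_i^c,E_{i+1},\dots,E_{i+m}\mid\mathcal G_{i-1}]\le\rho_m.\label{eq:run}
\end{gather}
Then every output bit, given any value of the earlier ones, has bias at most
\begin{equation*}
\zeta=\eta+\sum_{m\ge1}\rho_m(1-\eta)^{-m}.
\end{equation*}
\end{lemma}

\begin{proof}
Fix the output values, and put $N_0=1$ and $N_j=2^{\ell_1+\dots+\ell_j}\Prob[\bY_1=y_1,\dots,\bY_j=y_j]$. Condition (\ref{eq:light}) gives $N_j\ge(1-\eta)N_{j-1}$. Splitting according to the last light block among the first $j$, we get
\begin{equation*}
N_j\le(1+\eta)N_{j-1}+\sum_{m=1}^{j-1}\rho_mN_{j-m-1}\le(1+\zeta)N_{j-1}.
\end{equation*}
Given the earlier output blocks, every value of $\bY_j$ therefore has probability between $(1-\eta)2^{-\ell_j}$ and $(1+\zeta)2^{-\ell_j}$. Given also a prefix of $\bY_j$, the next bit has bias at most $(\zeta+\eta)/(2+\zeta-\eta)\le\zeta$.
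\end{proof}

Condition (\ref{eq:light}) holds trivially for $i=1$, since $\ell_1=0$.

\subsection{A Fixed Shift Register for Independent Bits}

Let $g=(g_0,\dots,g_{2L-1})$ be a binary vector with $g_0=1$. The \emph{register corrector} computes
\begin{equation*}
V_t=\sum_{i=0}^{2L-1}g_iX_{t-i}\bmod2,
\end{equation*}
with $X_t=0$ for $t\le0$. It outputs the last $\ell_j$ of the $L$ bits $V_t$ in block $j$. The register spans two blocks and is never cleared.

\begin{theorem}\label{thm:register}
There is a function $C(h)$ such that, for every $L$, at least half of the vectors $g$ have the following property. For all $h$, $\eps$ and $R$ with $L\ge C(h)\log(1/\eps)$ and $0<R\le h-\eps/2$, the register corrector is an $\eps$-corrector for $\mathcal I_h$. Such a vector can be found deterministically in time $2^{O(L)}$.

Consequently, for small $\eps$, the smallest circuit that is an $\eps$-corrector for $\mathcal I_h$ of rate at least $h-\eps$ has $\Theta(\log(1/\eps))$ gates and flip-flops in total.
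\end{theorem}

\begin{proof}
\textit{Step 1: Choice of the taps.} Consider two consecutive blocks with output lengths $\ell,\ell'$, and sets of positions $U,U'$ in them, of sizes $u,u'$. Set all other input bits to zero. Let $r$ be the rank of the linear map from the bits in $U$ to the first output block. Let $r'$ be the rank of the map from the bits in $U\cup U'$ to both output blocks. Define
\begin{equation*}
q=2^{\ell-r},\qquad q'=2^{\ell+\ell'-r'}.
\end{equation*}

Choose $g$ uniformly, and take a nonzero input on the two blocks whose first $1$ is at position $a$. Then $V_a=1$. For $a<t\le2L$, the bit $V_t$ is $g_{t-a}$ plus a combination of taps with smaller indices, so these bits are independent and uniform. If $a$ is an output position, the input is not in the kernel. Otherwise all output positions of the block containing $a$, and of any later block, come after $a$. Counting the expected number of kernel vectors gives
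\begin{equation*}
\E_g\,q\le1+2^{\ell-u},\qquad\E_g\,q'\le1+2^{\ell-u}+2^{\ell+\ell'-u-u'}.
\end{equation*}
Also, $q\ge\max\{1,2^{\ell-u}\}$ for every $g$.

Let bars denote averages over the sets of the given sizes, and put $\Lambda=4(L+1)^4$. By Markov's inequality and a union bound, at least half of the vectors $g$ satisfy
\begin{align}
\bar q&\le\max\{1,2^{\ell-u}\}+\Lambda\min\{1,2^{\ell-u}\},\label{eq:q}\\
\bar q'&\le\Lambda\big(1+2^{\ell-u}+2^{\ell+\ell'-u-u'}\big)\label{eq:qq}
\end{align}
for all $0\le\ell,\ell',u,u'\le L$. These conditions do not involve $h$, and exhaustive search finds such a vector in time $2^{O(L)}$. We fix one.

\textit{Step 2: The conditions of Lemma~\ref{lem:runs}.} Let $\mathcal G_j$ be generated by $X_t$ and $F_t$ for $t\le jL$. Let $u_j$ be the number of free positions in block $j$, and put $W_j=2^{hL-u_j}$. Call block $j\ge2$ heavy if $W_j>1$. By (\ref{eq:theta}), $\E W_j=1$ and $\E\sqrt{W_j}=\theta^L$. Hence
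\begin{equation}\label{eq:tails}
\Prob[W_j>1]\le\theta^L,\qquad\E[W_j;\,W_j\le1]\le\theta^L.
\end{equation}
Note also that $2^{\ell_j-u_j}\le2W_j$, and that the set of free positions is uniform given its size.

Given $\mathcal G_{j-1}$, the free positions of block $j$ and its stuck bits, $\bY_j$ is uniform on an affine subspace. The probability of any value, multiplied by $2^{\ell_j}$, equals $1$ if $q=1$, and equals $0$ or $q$ if $q\ge2$. In either case it is at most $q$ and differs from $1$ by at most $q-1$. By (\ref{eq:q}), $\bar q-1\le(\Lambda+1)2^{\ell-u}$. With (\ref{eq:tails}), this bounds the left side of (\ref{eq:light}) by
\begin{equation*}
2(\Lambda+1)\theta^L+\theta^L\le\eta:=3\Lambda\theta^L.
\end{equation*}

Inequality (\ref{eq:q}) also gives $\bar q\le2^{\ell-u}+\Lambda+1$. Put $\lambda=2^{-\eps/2}+2\eta$. For $j\ge2$ we have $\ell_j-RL>-1$, and so
\begin{equation}\label{eq:heavy}
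2^{\ell_j}\Prob[\bY_j=y_j,\ E_j\mid\mathcal G_{j-1}]\le2^{\ell_j-hL}+\eta\le2^{\ell_j-RL}\lambda.
\end{equation}

A light block and the heavy block after it are treated together. Given $\mathcal G_{i-1}$ and the free positions and stuck bits of both blocks, any value of $(\bY_i,\bY_{i+1})$ has probability at most $q'2^{-\ell_i-\ell_{i+1}}$. For $m=1$ and $i\ge2$, (\ref{eq:qq}) and (\ref{eq:tails}) therefore bound the left side of (\ref{eq:run}) by
\begin{equation*}
\Lambda\,\E[1+2W_i+4W_iW_{i+1};\ W_i\le1<W_{i+1}]\le7\Lambda\theta^L\le3\eta.
\end{equation*}
For $i=1$, we use $\ell_1=0$ in place of $W_1\le1$. The bound is then $\Lambda(\theta^L+3\cdot2^{-hL})$, which is at most $3\eta$ by (\ref{eq:theta}). Applying (\ref{eq:heavy}) to the remaining $m-1$ blocks proves (\ref{eq:run}) with $\rho_m=6\eta\lambda^{m-1}$.

\textit{Step 3: Parameters.} Choose $C(h)$ so that $L\ge C(h)\log(1/\eps)$ implies $\eta\le\eps^2/50$. Then $1-\eta-\lambda\ge\eps/4-3\eta\ge\eps/8$, and
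\begin{equation*}
\zeta=\eta+\frac{6\eta}{1-\eta-\lambda}\le\frac{49\eta}\eps\le\eps.
\end{equation*}
With the least admissible $L$, the register and the schedule use $O(\log(1/\eps))$ gates and flip-flops. Conversely, Theorem~\ref{thm:lower} with $\gamma=\eps/h$ shows that $2\log(1/\eps)-O(1)$ flip-flops are necessary.
\end{proof}

\subsection{Dependent Raw Bits}

A \emph{model} is a class of sources, each adapted to a filtration $(\mathcal F_t)$ that may include hidden variables. It comes with sets $\mathcal P_n$ of distributions on $\{0,1\}^n$. For every source and every $t\ge0$, the conditional law of $(X_{t+1},\dots,X_{t+n})$ given $\mathcal F_t$ must lie in $\mathcal P_n$ almost surely. We call the model \emph{$h$-regular} if there are $K,\beta>0$ such that, for all large $n$:
\begin{itemize}
\item[(R1)] $P(x)\le n^K2^{-hn}$ for all $P\in\mathcal P_n$ and all $x$;
\item[(R2)] one probability distribution $Q_n$ satisfies $P(x)^2\le2^{-(h+\beta)n}Q_n(x)$ for all $P\in\mathcal P_n$ and all $x$;
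\item[(R3)] $\mathcal P_n$ has a subset of size at most $2^{n^K}$ that is $2^{-2n}$-dense in it in the $\ell_1$ norm.
\end{itemize}
Condition (R1) is the min-entropy guarantee. Condition (R2) says that the collision entropy rate exceeds $h$, even for the pointwise envelope of the model. We recall a tail bound that will be used to select a hash function.

\begin{lemma}[Bellare and Rompel \cite{BR}]\label{lem:BR}
Let $d\ge4$ be even, and let $\xi$ be a sum of $d$-wise independent random variables with values in $[0,1]$. For every $A>0$,
\begin{equation*}
\Prob[|\xi-\E\xi|\ge A]\le8\left(\frac{d\,\E\xi+d^2}{A^2}\right)^{d/2}.
\end{equation*}
\end{lemma}

The next corrector hashes the improbable blocks and encodes the probable ones without loss. It saves a few hash bits of each block for use in the following one.

\begin{theorem}\label{thm:regular}
For every $h$-regular model and all sufficiently small $\eps$, there is an $\eps$-corrector of rate at least $h-\eps$ that is a circuit with $O(\log(1/\eps))$ flip-flops. Suppose further that the lexicographic sums $\sum_{x'<x}Q_n(x')$ are rational and can be computed exactly by circuits of size polynomial in $n$. Then $(\log(1/\eps))^{O(1)}$ gates suffice.
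\end{theorem}

\begin{proof}
We may assume $\beta\le h$ and $\eps\le\beta/4$. Summing (R2) over $x$ shows that $h+\beta\le1$. Take $L=\lceil C\log(1/\eps)\rceil$ with a large constant $C$, and use the schedule (\ref{eq:schedule}) with $h-\eps\le R\le h-\eps/2$. Put
\begin{equation*}
\ell=\lceil RL\rceil,\qquad r=\lceil(h-\beta/2)L\rceil,\qquad b=\lfloor\beta L/8\rfloor,\qquad\eta=2^{-\beta L/40}.
\end{equation*}
All estimates below are for large $L$. In particular, $\ell+b\le L$, and $r+b\le\ell_j$ for $j\ge2$.

\textit{Step 1: The heavy words.} Let $H=\{x\in\{0,1\}^L:Q_L(x)\ge2^{-r}\}$. As in arithmetic coding, the map
\begin{equation*}
\iota(x)=\Big\lfloor2^r\sum_{x'<x}Q_L(x')\Big\rfloor
\end{equation*}
is an injection from $H$ into the $r$-bit words. For $P\in\mathcal P_L$, (R2) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:H}
P(x)\le2^{-(h+\beta/4)L}\quad(x\notin H),\qquad P(H)\le2^{(r-(h+\beta)L)/2}\le2^{-b}.
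\end{equation}

\textit{Step 2: The hash function.} We claim that some $\phi:\{0,1\}^L\to\{0,1\}^{\ell+b}$ satisfies
\begin{equation}\label{eq:hash}
\left|2^{\ell+b}P(\{x\notin H:\phi(x)=z\})-1\right|\le\eta\qquad\text{for all }P\in\mathcal P_L\text{ and all }z.
\end{equation}
Let $d$ be the least even integer that is at least $L^K+L+4$. Let $\phi$ be a random polynomial of degree less than $d$ over $\F_{2^L}$, truncated to $\ell+b$ bits. Its values are uniform and $d$-wise independent. For fixed $P$ and $z$, consider
\begin{equation*}
\xi=\sum_{x\notin H}2^{(h+\beta/4)L}P(x)\,\mathbf 1[\phi(x)=z].
\end{equation*}
By (\ref{eq:H}), the summands lie in $[0,1]$. The mean is $(1-P(H))\Delta$, where $\Delta=2^{(h+\beta/4)L-\ell-b}\ge2^{\beta L/8-1}$. Since $d$ is polynomial in $L$, Lemma~\ref{lem:BR} gives
\begin{equation*}
\Prob[|\xi-\E\xi|\ge\Delta^{3/4}]\le8\cdot2^{-d}.
\end{equation*}
By a union bound, some $\phi$ avoids this event for all $z$ and all $P$ in the dense subset from (R3). For this $\phi$ and every $P\in\mathcal P_L$, the left side of (\ref{eq:hash}) is at most $2^{-b}+\Delta^{-1/4}+2^{-L}\le\eta$.

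\textit{Step 3: The corrector.} Split $\phi$ into its first $\ell$ bits $\phi_1$ and its last $b$ bits $\phi_2$. Call block $j\ge2$ heavy if $\bX_j\in H$, and define
\begin{equation*}
\bY_j=\begin{cases}\text{the first $\ell_j$ bits of }\phi_1(\bX_j),&\bX_j\notin H,\\[2pt]
\big(\phi_2(\bX_{j-1}),\ \iota(\bX_j),\ 0,\dots,0\big),&\bX_j\in H.\end{cases}
\end{equation*}
We apply Lemma~\ref{lem:runs} with $\mathcal G_j=\mathcal F_{jL}$. Summing (\ref{eq:hash}) over the unused bits gives (\ref{eq:light}).

The event in (\ref{eq:run}) prescribes $\phi_2(\bX_i)$, because this is a prefix of $y_{i+1}$. For $i\ge2$, it also prescribes $\ell_i$ bits of $\phi_1(\bX_i)$ and requires $\bX_i\notin H$. By (\ref{eq:hash}), these requirements on block $i$ have conditional probability at most $2\cdot2^{-\ell_i-b}$. For $i=1$, the block may also lie in $H$, and (\ref{eq:H}) gives the bound $3\cdot2^{-b}$.

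Since $\iota$ is injective, the event also prescribes all $mL$ bits of $\bX_{i+1},\dots,\bX_{i+m}$. By (R1), this has probability at most $(mL)^K2^{-hmL}$ given $\mathcal G_i$. As $\ell_{i+1}+\dots+\ell_{i+m}\le mRL+1$, condition (\ref{eq:run}) holds with
\begin{equation*}
\rho_m=6\cdot2^{-b}(mL)^K2^{-\eps mL/2}.
\end{equation*}
For large $C$ we have $\eta\le\eps/8$, and hence $(1-\eta)^{-m}\le2^{\eps mL/4}$. It follows that
\begin{equation*}
\zeta\le\eta+6\cdot2^{-b}\sum_{n\ge1}n^K2^{-\eps n/4}=\eta+O(2^{-b}\eps^{-K-1}),
\end{equation*}
which is at most $\eps$ if $C$ is large enough.

The circuit stores the current block, $b$ bits from the preceding block and the schedule counters. Its logic consists of at most $d$ multiplications and additions in $\F_{2^L}$, the test for $H$, the map $\iota$ and the output selection. Under the additional assumption, all of these have size polynomial in $L$.
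\end{proof}

\subsection{Hidden Markov Sources}

For a pair $B_0,B_1$ of nonnegative matrices of order at most $w$, let $N_n$ be the number of words $x$ of length $n$ with $B_x\ne0$. This sequence is submultiplicative, so the growth rate $\kappa=\lim n^{-1}\log N_n$ exists in $[-\infty,1]$. It depends only on the zero patterns of $B_0$ and $B_1$. Let $\mathcal E_w$ be the set of all such growth rates. Padding with zeros shows that $|\mathcal E_w|\le4^{w^2}$.

\begin{theorem}\label{thm:hmm}
Let $w\ge1$ and $h\in(0,1)\setminus\mathcal E_w$. For all sufficiently small $\eps$, there is an $\eps$-corrector for $\mathcal H_{w,h}$ of rate at least $h-\eps$ that is a circuit with $O(\log(1/\eps))$ flip-flops and $(\log(1/\eps))^{O(1)}$ gates.
\end{theorem}

\begin{proof}
Repeating a word $m$ times gives $P_s(x^m)\ge A_x(s,s)^m$. Every source in $\mathcal H_{w,h}$ therefore satisfies
\begin{equation}\label{eq:loops}
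A_x(s,s)\le2^{-h|x|}\qquad\text{for all }x\text{ and }s.
\end{equation}
The set $\mathcal K$ of all hidden Markov parameter pairs $A=(A_0,A_1)$ that satisfy (\ref{eq:loops}) is compact. Let $\mathcal F_t$ record the bits and states up to time $t$, and let $\mathcal P_n$ consist of the laws $P_s$ on words of length $n$, for all $s$ and all $A\in\mathcal K$. We verify the hypotheses of Theorem~\ref{thm:regular}.

\textit{Step 1: Conditions (R1) and (R3).} Follow a path of states up to the last visit to its initial state, take one more transition, and repeat. This cuts the path into at most $w$ loops, possibly empty, joined by single transitions. The number of choices for the base states $s_i$ and the cut times is at most a polynomial $J(n)$ depending only on $w$. Bounding the joining transitions by $1$, we get
\begin{equation}\label{eq:cut}
P_s(x)\le\sum_{\text{choices}}\ \prod_iA_{x^{(i)}}(s_i,s_i),
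\end{equation}
where the $x^{(i)}$ are disjoint subwords that cover all but at most $w$ letters of $x$. By (\ref{eq:loops}), $P_s(x)\le J(n)2^{-h(n-w)}$, which gives (R1).

If the entries of two pairs differ by at most $2^{-4n}$, their laws $P_s$ differ by at most $2wn2^{-4n}$ in the $\ell_1$ norm. Choosing one pair from each grid cell of side $2^{-4n}$ that meets $\mathcal K$ gives (R3).

\textit{Step 2: Collisions on loops.} Fix $A\in\mathcal K$ and a state $s$. We show that, for some $c>0$,
\begin{equation}\label{eq:G}
G_n:=\sum_{|x|=n}A_x(s,s)^2=O(2^{-(h+c)n}).
\end{equation}
The constants in this step may depend on $A$. Let $\|\cdot\|$ be the maximum row sum norm. Let $B_0,B_1$ be the restrictions of $A_0,A_1$ to the strongly connected component of $s$, so that $B_x(s,s)=A_x(s,s)$. For states $a,a'$ of the component, fix a word $y$ with $B_y(a',a)>0$. By (\ref{eq:loops}), $B_x(a,a')B_y(a',a)\le2^{-h|x|}$. Hence there is an $M\ge1$ with
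\begin{equation}\label{eq:M}
\|B_x\|\le M2^{-h|x|}\qquad\text{for all }x.
\end{equation}

\textit{Case 1:} Some word $v$ satisfies $0<\|B_v\|\le2^{-h|v|}/(2M)$. There are $n_0$ and $p>0$ such that, from any state of the component, the next $n_0$ bits contain $v$ with probability at least $p$. Divide a word $x$ of length $n$ into $\lfloor n/n_0\rfloor$ segments of length $n_0$ and a remainder. Let $j(x)$ count the segments that contain $v$. Cutting $x$ at one copy of $v$ in each such segment and applying (\ref{eq:M}) to the pieces in between gives $\|B_x\|\le M2^{-j(x)}2^{-hn}$. Conditioning on the state at the start of each segment, we obtain
\begin{equation*}
G_n\le M2^{-hn}\sum_{|x|=n}B_x(s,s)2^{-j(x)}\le M2^{-hn}(1-p/2)^{\lfloor n/n_0\rfloor}.
\end{equation*}

\textit{Case 2:} Every nonzero product satisfies $\|B_x\|>2^{-h|x|}/(2M)$. Since $\sum_{|x|=n}\|B_x\|\le w$, we have $N_n\le2Mw2^{hn}$, and so $\kappa\le h$. As $h\notin\mathcal E_w$, in fact $\kappa<h$. By (\ref{eq:M}), $G_n\le N_nM^22^{-2hn}$, and (\ref{eq:G}) holds again.

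\textit{Step 3: A uniform collision bound.} Put $\Gamma_n(A)=\sum_{|x|=n}\|A_x\|^2$. Square (\ref{eq:cut}), apply the Cauchy--Schwarz inequality, and sum over $x$ and $s$. Apart from at most $w$ letters, the sum over $x$ factors over the subwords. Thus (\ref{eq:G}) shows that $2^{hn}\Gamma_n(A)\to0$ for each $A\in\mathcal K$.

Each $\Gamma_n$ is continuous in $A$. By compactness, there are $\beta\in(0,1)$ and $n_1$ such that every $A\in\mathcal K$ has $\Gamma_m(A)\le2^{-(h+2\beta)m}$ for some $1\le m\le n_1$. Since $\Gamma_{m+n}\le\Gamma_m\Gamma_n$ and $\Gamma_n\le2^n$, it follows that
\begin{equation}\label{eq:uniform}
\sum_xP(x)^2=O(2^{-(h+2\beta)n})\qquad\text{uniformly over }P\in\mathcal P_n.
\end{equation}

\textit{Step 4: Condition (R2).} Round each entry of $A\in\mathcal K$ down to the set
\begin{equation*}
\{0\}\cup\{m2^{-e}:\ m,e\in\mathbb Z,\ n\le m<2n,\ 0\le e\le5n\},
\end{equation*}
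and define $P'_s$ from the rounded pair $A'$. An entry of size at least $2^{-4n}$ shrinks by a factor of at most $1+1/n$. The paths that use a smaller entry have total probability at most $2wn2^{-4n}$. For large $n$, therefore,
\begin{equation*}
P'_s(x)\le P_s(x)\le3P'_s(x)+2^{-2n}.
\end{equation*}
Only polynomially many different pairs $(A',s)$ arise from $\mathcal K$. Summing over them, put
\begin{equation*}
q(x)=2^{1-4n}+18\sum_{(A',s)}P'_s(x)^2.
\end{equation*}
Then $P(x)^2\le q(x)$ for all $P\in\mathcal P_n$. By (\ref{eq:uniform}), $\sum_xq(x)\le2^{-(h+\beta)n}$ for large $n$. So the normalization $Q_n$ of $q$ satisfies (R2).

Finally, $P'_s(x)^2$ is the sum of row $(s,s)$ of $\prod_i(A'_{x_i}\otimes A'_{x_i})$. To sum it over all words with a given prefix, replace each remaining factor by $A'_0\otimes A'_0+A'_1\otimes A'_1$. The set $\{x':x'<x\}$ is a disjoint union of at most $n$ such prefix classes, and all these sums are dyadic numbers with polynomially many digits. With the list of pairs built in, circuits of polynomial size thus compute the lexicographic sums of $Q_n$ exactly.
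\end{proof}

The words with $B_x\ne0$ form a regular language, so $2^\kappa$ is the spectral radius of a nonnegative integer matrix, and hence an algebraic integer. In particular, if $2^{-h}$ is rational, then Theorem~\ref{thm:hmm} applies for every $w$.

We now show that dependence and time variation together are exponentially more expensive. Let $\mathcal V_h$ be the class of two-state hidden Markov sources whose matrices may change at every step, and which emit each bit value with probability at most $2^{-h}$ from each state at each step.

\begin{theorem}\label{thm:varying}
For sufficiently small $\eps$, every $\eps$-corrector for $\mathcal V_h$ of rate at least $h-\eps$ has memory $\Omega(1/\eps)$.
\end{theorem}

\begin{proof}
Fix $h<h_1<h_2<1$. By (\ref{eq:limit}), $k_n\le h_1n$ when $\eps$ is small. Let $m=\lfloor(\log S)/(1-h_2)\rfloor+1$, and cut the first $n$ steps into windows of length $m$, where $m$ divides $n$. At least a fraction $\tau=1-h_1/h_2$ of the windows produce at most $h_2m$ output bits. Since $S2^{h_2m}<2^m$, from any starting state such a window has two inputs $x\ne x'$ with the same output and the same final state.

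We build a source window by window, tracking the state that the corrector reaches on the chosen inputs. In a window of the above kind, choose $x,x'$ for that state. The source emits the successive bits of $x$ with probability $2^{-h}$ each, up to the first position where $x$ and $x'$ differ. There it emits a uniform bit and stores it as its hidden state. For the rest of the window, it favors the bits of $x$ or of $x'$ in the same way, according to the stored bit. The pair $\{x,x'\}$ has probability $2^{-h(m-1)}$. In every other window, the source favors the all-zero word.

This source lies in $\mathcal V_h$, and one output word has probability at least $2^{-hn+h\tau n/m}$. Letting $n\to\infty$ in (\ref{eq:out}) gives $(1-2\eps)(h-\eps)\le h-h\tau/m$. Hence $m\ge h\tau/(3\eps)$, and $\log S\ge(1-h_2)(m-1)=\Omega(1/\eps)$.
\end{proof}

\section{Efficiency and Cost Comparisons}\label{sec:cost}

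We first justify the claim about block correctors. Suppose that a map from $n$ bits to $k\le n$ bits, applied to disjoint blocks, is an $\eps$-corrector for $\mathcal I_h$ with $k\ge(h-\eps)n$. On a subcube with $u$ free positions it takes at most $\min\{2^k,2^u\}$ values. Put $W=2^{hn-u}$. The collision argument in Step 1 of Theorem~\ref{thm:lower} gives
\begin{equation*}
2^{2\eps n}\ge\E\max\{1,2^{k-u}\}\ge2^{-\eps n}\,\E\big[1+W-\sqrt W\big]=2^{-\eps n}(2-\theta^n).
\end{equation*}
Thus $n\ge\log(2-\theta)/(3\eps)$. The generator- and parity-check-polynomial circuits for a cyclic code \cite{Kwok} hold at least $\min\{k,n-k\}$ bits. By (\ref{eq:limit}), their size is $\Omega(1/\eps)$ for small $\eps$, compared with $O(\log(1/\eps))$ in Theorem~\ref{thm:register}.

Theorem~\ref{thm:upper} also gives concrete figures. With $\eps=0.00069$, every output bit has conditional min-entropy at least $0.999$, which is the per-bit target of \cite{GV}. The extraction efficiency, defined as the ratio of output min-entropy to guaranteed input min-entropy, is then at least $0.999/\log\mu$ in the long run. Table~\ref{tab:eff} lists this value for a 20-bit state.

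\begin{table}[ht]
\centering
\caption{Extraction Efficiency for Output Min-Entropy at Least $0.999$ per Bit}
\label{tab:eff}
\begin{tabular}{cccc}
\toprule
$h$ & Best code in \cite{GV} & Its efficiency & Theorem~\ref{thm:upper} with $\nu=20$\\
\midrule
$0.1$ & $[511,31]$ & $0.607$ & $>0.995$\\
$0.3$ & $[512,130]$ & $0.846$ & $>0.994$\\
$0.5$ & $[127,50]$ & $0.787$ & $>0.993$\\
$0.7$ & $[256,163]$ & $0.910$ & $>0.989$\\
$0.9$ & $[255,219]$ & $0.954$ & $>0.971$\\
\bottomrule
\end{tabular}
\end{table}

The codes in the table were selected by a stricter sufficient condition, namely that a whole output block lacks at most $0.001$ bits of min-entropy. The table also does not compare chip area, since the taps and the schedule of Theorem~\ref{thm:upper} must be stored. Theorems~\ref{thm:register}--\ref{thm:hmm} do count all hardware, but the constants in their proofs are large. For example, $\theta\approx0.985$ at $h=1/2$. The savings in area that we prove are therefore asymptotic.

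\section{Conclusion}

For independent raw bits, a corrector with bias $\eps$ and rate $(1-\gamma)h$ needs $\Theta(1/(\eps\gamma))$ states in the range of Corollary~\ref{cor:law}. At rate $h-\eps$, a fixed shift register has the smallest possible circuit size up to a constant factor. Logarithmic memory also suffices for all time-homogeneous hidden Markov sources with a given number of states, apart from finitely many values of $h$, and it fails for time-varying ones.

We have not settled the exceptional values in $\mathcal E_w$, nor proved a matching lower bound for $\mathcal H_{w,h}$. For hardware design, the most useful remaining question is whether fixed taps can achieve the constants of Theorem~\ref{thm:upper}.

\end{document}
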